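\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Map}{\operatorname{Map}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\quot}{/\!/}
\newcommand{\Equ}{\mathrm{EquSLP}}
\newcommand{\Pos}{\mathrm{PosSLP}}

\begin{document}

\title[The Complexity of Brunerie Numbers]{The Complexity of Brunerie Numbers over a Fixed Library of Virtually Nilpotent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brunerie number is an integer defined in Homotopy Type Theory (HoTT) as the image of an explicit element of a homotopy group. Normalising such numbers has proved very expensive. We determine the complexity of finding their values when the element is given by a straight-line program over a fixed finite stock of constructions. These may use univalence, higher inductive types and truncations, under the following restrictions. Basic types and total spaces of basic families have finitely many components, which are virtually nilpotent with finitely generated homotopy groups. Arbitrary terms are admitted only in contexts with finitely many components. Function types have finite complexes as domains, and definitions unfold only along explicit paths.

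We prove that a program of $N$ lines compiles to an arithmetic circuit of size $O(N)$. Hence its class in a finite homotopy group, such as $\pi_4(\bS^3)$, is computable in polynomial time. For an infinite group, such as $\pi_3(\bS^2)$, testing for zero reduces to polynomial identity testing, and finding the sign reduces to $\Pos$. All three bounds are attained for suitable stocks. The theorem fails if virtual nilpotence or the restriction on function types is dropped. The proof constructs a model of this part of HoTT in quasi-polynomial functions. The compiler depends on the stock, and we give no bound on that dependence.
\end{abstract}

\maketitle

\section{Introduction}

Elements of homotopy groups are often easy to construct and hard to identify. Composition, suspension and Whitehead products quickly produce maps between spheres, and much of the work in a calculation goes into finding out which classes they represent. Homotopy Type Theory (HoTT) \cite{HoTT} offers a way of handing this work to a computer. A map defined in HoTT is a program, and so is an isomorphism between a homotopy group and $\ZZ$. Applying one to the other gives a closed term of type $\ZZ$.

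The best known such term comes from Brunerie's thesis \cite{Bru}. It is the image $\beta$ of the Whitehead product $[i_2,i_2]$ under an isomorphism $\pi_3(\bS^2)\cong\ZZ$, and it satisfies $\pi_4(\bS^3)\cong\ZZ/\beta\ZZ$. Ljungstr\"om and M\"ortberg \cite{LM} formalised the proof that $\beta=\pm2$ and derived three simpler numbers from $\beta$. Only the simplest normalised in Cubical Agda. They single out the inverse of the isomorphism induced by the Hopf map as a main obstacle, observe that the computation fails even without it, and propose their numbers as a means of locating the difficulty. Faster evaluators \cite{Kov} and further calculations of $\beta$ \cite{JH} have also appeared.

This leaves a basic question. Is it hard to find the value of such a term, or is it only hard to normalise it? Complexity theory says nothing about a single number, so we ask the question for all numbers that can be built from a given stock of constructions. We call the stock a \emph{language}. A \emph{program} is a list of lines, each of which applies one of the constructions to the results of earlier lines. These results may be points, paths, higher paths or functions, and their types may depend on one another. Since functions can be reused, $N$ lines are enough to define a map of degree about $2^{2^N}$.

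Our languages satisfy four restrictions, made precise in Section~\ref{sec:programs}. Their basic types, and the total spaces of their basic families, are \emph{tame}: they have finitely many components, each virtually nilpotent with finitely generated homotopy groups. An arbitrary term of HoTT may be included provided that its context has finitely many components. Function types have tame finite complexes as domains. Finally, definitions are unfolded along explicit paths. This allows spheres, joins, their truncations, the Hopf fibration, the inverse of the Hopf isomorphism, and sphere bundles defined by univalence. For each fixed language of this kind we prove the following.
\begin{itemize}
\item The Brunerie number of a program of $N$ lines is the value of an arithmetic circuit of size $O(N)$, which can be written down in polynomial time (Theorem~\ref{thm:main}).
\item Its class in a finite homotopy group is computable in polynomial time. In general, testing the class for zero reduces to polynomial identity testing, and so has a randomised polynomial-time algorithm. Finding the sign of an integer Brunerie number reduces to $\Pos$, the sign problem for circuits (Theorem~\ref{thm:upper}).
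\end{itemize}
For suitable languages these bounds are exact. The zero problem is then $\mathrm P$-complete for $\pi_4(\bS^3)$, and equivalent to polynomial identity testing for $\pi_3(\bS^2)$ (Theorem~\ref{thm:lower}). We also show that tameness and the restriction on function types cannot be omitted (Theorem~\ref{thm:sharp}).

Thus each use of univalence, of a truncation or of the inverse Hopf isomorphism costs a bounded number of arithmetic operations, however large its arguments would become on unfolding. The bound depends on the language, and our proof only shows that it exists. In particular, we do not obtain a normalisation of the original $\beta$.

The closest algorithmic results concern other kinds of input. In fixed dimension, homotopy groups of simply connected complexes are computable in polynomial time \cite{CKMVW}, and so is the homotopy relation between simplicial maps into such a complex \cite{FV}. These algorithms take a map written out simplex by simplex, and a map of triangulated spheres of degree $2^{2^N}$ needs at least that many simplices. Compressed input has been studied extensively for groups. There the word problem is in $\mathrm P$ for finitely generated nilpotent groups, and it is closely tied to identity testing for linear groups \cite{Loh}. Our results can be read as a higher-dimensional and dependently typed counterpart.

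The proof rests on an idea from integral homotopy theory. Ekedahl \cite{Eke}, To\"en \cite{Toe} and Horel \cite{Hor} showed that simply connected, and more generally nilpotent, spaces of finite type can be described by integer-valued polynomials. We use quasi-polynomials instead, which accommodates finite monodromy. The main additional step concerns path types and function types, which lead to objects with infinitely many components. We show that whenever such a construction ends up with finitely many components, every continuous map out of it is again quasi-polynomial up to homotopy (Theorem~\ref{thm:ff}). This is what allows us to ignore how a term in the language was defined.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:programs} defines libraries, programs and circuits. Section~\ref{sec:sheaves} introduces a topos of quasi-polynomial sheaves, and Section~\ref{sec:poly} studies the objects of this topos that will interpret types. In Section~\ref{sec:compile} we interpret libraries and compile programs. The complexity bounds and counterexamples are in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} lists what remains open.

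\medskip\noindent\textbf{Formalisation.}
The results have not been formalised or implemented. They concern Book HoTT and are proved in a classical metatheory.

\section{Programs in Homotopy Type Theory}\label{sec:programs}

We work in Book HoTT with pushouts and truncations, and write $x=y$ for the path type. A context $\Gamma$ denotes a Kan complex $\sem\Gamma$ in the simplicial model \cite{KL,LS}. Homotopical conditions on contexts refer to this model and need not be proved internally. The value of a closed term also means its value in this model. By soundness, it agrees with any value that can be proved in HoTT.

\subsection{Tame types and libraries}

The following is a finite type version of the virtually nilpotent spaces of Dror, Dwyer and Kan \cite{DDK}.

\begin{defi}[Tame spaces]
A space is \emph{tame} if it has finitely many components and, at every basepoint,
\begin{enumerate}
\item each homotopy group is finitely generated,
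\item $\pi_1$ has a nilpotent subgroup of finite index, and
\item for each $k\ge2$, some subgroup of finite index in $\pi_1$ acts nilpotently on $\pi_k$.
\end{enumerate}
It is \emph{compact} if it is tame and has the homotopy type of a finite complex.
\end{defi}

\begin{defi}[Libraries]
A \emph{library} is a finite list of constants, each with a definition in HoTT. Types and terms \emph{over} the library are built from the constants using the rules for the unit type, $\Sigma$-types, path types, and $\Pi$-types with closed compact domain. These have their usual judgmental equalities, but the constants do not unfold. The context and type of each constant are formed over the earlier constants, and each constant is of one of three kinds:
\begin{itemize}
\item[(L1)] a type family $\Gamma\vdash A$ whose total space $\sem{\Gamma.A}$ is tame;
\item[(L2)] a term $\Gamma\vdash a:A$ such that $\sem\Gamma$ has finitely many components;
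\item[(L3)] an instance of pushout induction or of function extensionality, in any context.
\end{itemize}
\end{defi}

Let us spell out (L3). Take a square of closed compact types over the library which is a pushout in HoTT, with last vertex $K$, and a family $\Gamma,z:K\vdash P$ over the library. Let $r$ be the restriction map from $\Pi_{z:K}P$ to the type of dependent cocones. The constant is an element of the fibre of $r$ over $c$, in the context $\Gamma$ extended by a cocone $c$. It consists of the eliminator together with its computation rules, given as paths. For function extensionality, $r$ is instead the map from $f=g$ to $\Pi_{z:K}(fz=gz)$.

The definitions in (L1) and (L2) are unrestricted. They may use universes, recursion and functions of any order.

\begin{exa}
Tame types include finite sets, tori, the Klein bottle, real projective spaces and simply connected finite complexes. Truncations of tame types are tame, and so are loop spaces of simply connected tame types. The Hopf fibration is allowed by (L1). Cup products on the types $K(\ZZ,n)$, $n\ge1$, are allowed by (L2). So is a retraction $\Omega\bS^2\to\Omega\bS^3$ of the looped Hopf map, which induces the inverse of the Hopf isomorphism.

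The component of the universe at $\bS^n$ is tame, as is the total space of its tautological family. The type $\bS^n\simeq\bS^n$ has two components, so (L2) admits univalence for it, along with the rule for transport. Terms over such a library can therefore define new sphere bundles by pattern matching and transport in them.
\end{exa}

\subsection{Programs and their Brunerie numbers}

Fix a library. A \emph{system of shapes} is a finite list of types $\Delta_S\vdash S$ over it, in which each $\Delta_S$ is flat with respect to the earlier shapes. Here a context is \emph{flat} if each variable is declared with a type $S(\bar x)$, where $S$ is a shape and $\bar x$ is a list of earlier variables matching $\Delta_S$. A list \emph{matches} a context if its declared types are literally the ones which that context prescribes. Repetitions are allowed.

\begin{defi}[Languages and programs]
A \emph{template} $t$ consists of a flat context split into two parts $\Delta,\Theta$, together with terms over the library, in context $\Delta$, for the variables of $\Theta$. A \emph{language} consists of a library, a system of shapes and finitely many templates. A \emph{program} is a sequence of lines
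\[ \bar y:=t(\bar x), \]
where $\bar x$ is a list of previously introduced variables matching $\Delta$, and the variables $\bar y$ are new and are declared as in $\Theta$.
\end{defi}

Later lines see only the types of earlier variables. To keep a definition available, a template can return it as a path. For instance, on input $f,g$ it can return $h$ together with $\mathsf{refl}:h=f\circ g$. For any $k$, one may take as a language all shapes and templates of size at most $k$ over a given library.

\begin{defi}[Brunerie numbers]
Let $X$ be a closed pointed type over the library, and suppose that $\Omega^nX$ is a shape, with $n\ge1$. Let $\psi:\pi_n(X)\to\ZZ/m\ZZ$ be a homomorphism, with $m\ge0$. A program whose last variable has shape $\Omega^nX$ defines, by substitution, a closed term of that type. The \emph{class} of the program is the resulting element of $\pi_n(X)$, and its \emph{Brunerie number} is the image of this class under $\psi$.
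\end{defi}

\begin{exa}
Take templates for a pointed map $d:\bS^2\to\bS^2$ of degree $2$, for composition, and for the Whitehead product of two pointed self-maps of $\bS^2$, defined through $\bS^1*\bS^1$ as in \cite{LM}. With Brunerie's isomorphism as $\psi$, the program
\[ f_0:=d,\qquad f_{i+1}:=f_i\circ f_i\quad(i<N),\qquad z:=[f_N,f_N] \]
has Brunerie number $2^{2^{N+1}}\beta$.
\end{exa}

\subsection{Circuits and quasi-polynomials}

A \emph{circuit} computes with integers, using the constant $1$ and gates $+$, $-$, $\times$ and $x\mapsto\lfloor x/d\rfloor$ for constants $d\ge1$. Its size is its number of gates. A function $f:\ZZ^k\to\ZZ$ is a \emph{quasi-polynomial} if, for some $m\ge1$, it agrees on each coset of $m\ZZ^k$ with a polynomial with rational coefficients.

\begin{lem}\label{lem:qp}
\leavevmode
\begin{enumerate}
\item A quasi-polynomial is periodic modulo every $q\ge1$.
\item The quasi-polynomials are exactly the functions computed by circuits.
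\item For every quasi-polynomial $f(v,x)$ there is a quasi-polynomial $F$ with $F(v,x+1)-F(v,x)=f(v,x)$.
\end{enumerate}
\end{lem}
\begin{proof}
If $e$ clears all denominators, then $meq$ is a period modulo $q$. This proves (1), and shows that $\lfloor f/d\rfloor=(f-(f\bmod d))/d$ is a quasi-polynomial. Hence circuits compute quasi-polynomials. Conversely, the indicator of $a+m\ZZ$ is $\lfloor(x-a)/m\rfloor-\lfloor(x-a-1)/m\rfloor$. So a circuit can compute $ef$ by cases and then divide by $e$.

For (3), normalise $F$ by $F(v,0)=0$ and restrict $v$ to a coset. Then $F(v,m(j+1))-F(v,mj)$ is a polynomial in $v$ and $j$, and hence so is $F(v,mj)$. Adding $f(v,mj)+\dots+f(v,mj+r-1)$ gives a polynomial formula for $F(v,mj+r)$.
\end{proof}

\section{First results on quasi-polynomial sheaves}\label{sec:sheaves}

\subsection{The topos}

Let $\cA$ be the category whose objects are all subsets $V\subseteq\ZZ^k$, for $k\ge0$, and whose maps are the restrictions of quasi-polynomial maps. It has finite limits. After padding with zeros, the coproduct of $V$ and $W$ is $V\times\{0\}\cup W\times\{1\}$. A map into a coproduct decomposes its domain accordingly, so $\cA$ is extensive. By a \emph{decomposition} of $V$ we mean an expression of it as a finite coproduct in $\cA$.

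Let $\cE$ be the $\infty$-category of presheaves of spaces on $\cA$ that send finite coproducts to products. It is the $\infty$-topos of sheaves for decompositions \cite[Lemma 2.4]{BH}. Limits, sifted colimits and truncations in $\cE$ are computed objectwise \cite[Section 5.5.8]{Lur}. The same therefore holds for surjectivity, connectivity, homotopy sheaves, quotient groups and deloopings. We identify $V$ with the sheaf that it represents.

Write $|T|=T(1)$ for the space of \emph{points} of a sheaf $T$. A section $s\in T(V)$ has a \emph{value} $s(v)\in|T|$ at each $v\in V$. In particular, a sheaf without points is initial. Let $\flat T$ be the constant sheaf on $|T|$, with counit $\varepsilon_T:\flat T\to T$. The functor $\flat$ preserves finite limits and connectivity, and
\[ \Map(\flat S,T)\simeq\Map(|S|,|T|). \]
Finite sets and finite groups are regarded as constant sheaves.

Let $\GG$ be the sheaf of groups represented by $\ZZ$. For a finitely generated abelian group $M$, define $\GG M$ by $\GG M(V)=\GG(V)\otimes M$. Its group of points is $M$.

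\begin{lem}\label{lem:GM}
The functor $M\mapsto\GG M$ is exact, and $\GG M$ is constant when $M$ is finite. A section of $\GG M$ is determined by its values. If it has finitely many values, then it is constant on the pieces of a decomposition.
\end{lem}
\begin{proof}
Exactness holds because $\GG(V)$ is torsion-free. If all values of $f\in\GG(V)$ are divisible by $m$, then $f=m\lfloor f/m\rfloor$. So $\GG(V)/m$ is the set of maps $V\to\{0,\dots,m-1\}$ in $\cA$, and this target is a coproduct of $m$ points. Writing $M$ as a sum of cyclic groups gives the second and third claims. A finite subset of $M$ injects into some $M/mM$, and reduction modulo $m$ then provides the decomposition.
\end{proof}

\subsection{Summation as a modality}

Let $D=\GG/\flat\GG$ be the quotient of $\GG$ by the constant sheaf of integers. A sheaf $Z$ is \emph{$D$-null} if $Z\to Z^D$ is an equivalence.

\begin{lem}\label{lem:null}
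Finite sets, the sheaves $B^n\GG M$ for $n\ge0$, and the sheaves $BG$ for finite groups $G$ are $D$-null.
\end{lem}
\begin{proof}
The integers act freely on $\GG$, so $D$ is the homotopy quotient by this action. Hence $Z^D(V)$ is the space of homotopy fixed points of the shift on $Z(V\times\ZZ)$. By Lemma~\ref{lem:qp}(3), the difference operator gives an exact sequence
\[ 0\to\GG(V)\to\GG(V\times\ZZ)\to\GG(V\times\ZZ)\to0. \]
Its terms are torsion-free, so it remains exact after tensoring with $M$. This proves the claim for $B^n\GG M$, and hence for nonempty finite sets. The empty set is $D$-null because $D$ has a point.

For $BG$, the shift-invariant elements of $G(V\times\ZZ)$ form $G(V)$. It remains to see that the fixed point groupoid is connected. This means that every $g\in G(V\times\ZZ)$ has the form $u(v,x+1)u(v,x)^{-1}$. By Lemma~\ref{lem:qp}(1), $g$ extends to a function with some period $m$. The solution with $u(v,0)=1$ then has period $m|G|$, so it is a section of $G$.
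\end{proof}

Let $\bigcirc_n$ be nullification at $D$ and $\bS^{n+1}$. Its modal objects are the $n$-truncated $D$-null sheaves. We use the following standard facts about such modalities \cite{RSS}. Modal objects are closed under dependent sums. The maps whose fibres become contractible are closed under composition and pullback, and can be recognised after pullback along a surjection. They are inverted by $Z^{(-)}$ for every modal $Z$.

\begin{defi}
A map is \emph{$D$-acyclic} if its fibres become contractible under every $\bigcirc_n$. A sheaf $Z$ is \emph{local} if $Z^{(-)}$ inverts all $D$-acyclic maps. A sheaf $T$ is \emph{rigid} if $\varepsilon_T$ is $D$-acyclic.
\end{defi}

Local sheaves are closed under limits and include the truncated $D$-null sheaves. If $S$ is rigid and $T$ is local, then
\begin{equation}\label{eq:rigid}
T^S\simeq T^{\flat S}\qquad\text{and}\qquad\Map(S,T)\simeq\Map(|S|,|T|).
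\end{equation}

\begin{lem}\label{lem:rigid}
\leavevmode
\begin{enumerate}
\item The sheaves $BG$ for finite $G$, and $B^n\GG M$ for $n\ge1$, are rigid.
\item If $T$ is rigid and the fibres of $S\to T$ over points are rigid, then $S$ is rigid.
\item If $S$ has an $n$-connected map to a rigid sheaf for every $n$, then $S$ is rigid.
\end{enumerate}
\end{lem}
\begin{proof}
The counit of $BG$ is an equivalence. The counit of the connected sheaf $B^n\GG M$ has fibre $B^{n-1}(D^r)$, where $r$ is the rank of $M$. Each $\bigcirc_j$ contracts $D^r$. If it contracts $\Omega Y$ for a pointed connected $Y$, then it inverts $1\to Y$ and so contracts $Y$. This proves (1).

For a map $S\to T$ with $T$ rigid, factor $\varepsilon_S$ as
\[ \flat S\longrightarrow\flat T\times_TS\longrightarrow S. \]
The second map is a pullback of $\varepsilon_T$, so it is $D$-acyclic. Over a point of $\flat T$, the first map is the counit of the corresponding fibre. Points cover $\flat T$, which gives (2). If $S\to T$ is $n$-connected, then the first map is $(n-1)$-connected, so $\bigcirc_{n-1}$ contracts its fibres. This gives (3).
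\end{proof}

\section{Polynomial homotopy types}\label{sec:poly}

\subsection{Definition and charts}

For a finite group $G$ and a finitely generated $G$-module $M$, let $K_G(M,n)$ be the homotopy quotient $B^n\GG M\quot G$.

\begin{defi}[Polynomial sheaves]
A \emph{basic map} is a finite coproduct of maps of the following forms, with $G$ finite:
\begin{itemize}
\item[(B1)] $BG\to1$;
\item[(B2)] $Z\quot G\to BG$, for a finite $G$-set $Z$;
\item[(B3)] the zero section $BG\to K_G(M,n)$, for $n\ge0$.
\end{itemize}
A \emph{tower} is a sequence $\dots\to T_1\to T_0$ of pullbacks of basic maps whose connectivity tends to infinity. A map is \emph{polynomial} if it is a finite composite of maps $\lim_jT_j\to T_0$ arising from towers. A sheaf $T$ is polynomial if $T\to1$ is.
\end{defi}

The identity of $1$ is basic, so towers may be finite. Informally, (B3) imposes equations when $n=0$, adds integer variables when $n=1$, and adds homotopy groups when $n\ge2$.

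\begin{prop}\label{prop:closure}
Polynomial sheaves are local and closed under finite limits. Every map between them is polynomial.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:null} and closure under dependent sums, the source and target of a basic map are truncated and $D$-null. Polynomial sheaves are iterated limits of these, so they are local.

Polynomial maps are closed under pullback and composition. We check that they are closed under taking diagonals. The diagonal of (B1) has the form (B2). The diagonal of (B2) is the inclusion of a summand, and so is a pullback of $0:1\to\GG(\ZZ/2\ZZ)$. The diagonal of (B3) is the zero section of $K_G(M,n-1)$, or an equivalence if $n=0$. For a composite $S\to T\to U$, the diagonal factors as $S\to S\times_TS\to S\times_US$, and the second map is a pullback of the diagonal of $T\to U$. For $S=\lim_jT_j$, the diagonal is the limit of the sequence $S\times_{T_j}S$. This is again a tower, since a diagonal lowers connectivity by at most one.

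A map $S\to T$ of polynomial sheaves factors as $S\to S\times T\to T$. These maps are pullbacks of the diagonal of $T$ and of $S\to1$, so the composite is polynomial. Closure under pullbacks follows.
\end{proof}

The next result says that finitely many integers suffice to name an element of a polynomial family, up to homotopy.

\begin{prop}[Charts]\label{prop:chart}
Let $S\to T$ be polynomial. For every $V\in\cA$ and every map $V\to T$, there are $W\in\cA$ and a surjection $W\to V\times_TS$.
\end{prop}
\begin{proof}
The property is stable under pullback. It is stable under composition, by applying it twice. For a tower and large $j$, the map $\lim T_i\to T_j$ has connected fibres, so a surjection onto $V\times_{T_0}T_j$ lifts to a surjection onto $V\times_{T_0}\lim T_i$. After decomposing $V$, it remains to treat (B1)--(B3).

Every map from $V$ to a pointed connected sheaf is null, since connectivity is objectwise. So, apart from (B3) with $n=0$, the pullback is $V\times F$ for the fibre $F$. If $F$ is connected, take $W=V$. If $F$ is a finite set, take $W=V\times F$. If $F=\GG M$, choose a surjection $\ZZ^r\to M$ and take $W=V\times\ZZ^r$. In the remaining case, the map $V\to\GG M\quot G$ lifts to a section $s$ of $\GG M$. By Lemma~\ref{lem:GM}, the pullback is represented by $\{v\in V\mid s(v)=0\}$.
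\end{proof}

\subsection{Interlude: layered groups}

Call a sheaf of groups \emph{elementary} if it is a finite constant group or has the form $\GG M$. For elementary $Z$, a subgroup $L\subseteq|Z|$ determines an elementary subgroup $Z_L\subseteq Z$, namely $L$ or $\GG L$. If $L$ is normal, then $Z/Z_L$ is elementary. Call a sheaf of groups \emph{layered} if it has a finite subnormal series with elementary quotients.

\begin{lem}\label{lem:kernel}
Let $\chi:H\to Z$ be a homomorphism with $H$ layered and $Z$ elementary. Then its kernel is layered, and its image is $Z_L$ for $L=\chi(|H|)$.
\end{lem}
\begin{proof}
Sections of $Z$ are determined by their values, so $\chi$ is determined by its effect on points. If $H=\GG M$, it is therefore the composite $\GG M\to\GG L=Z_L\subseteq Z$, and the claim follows from exactness. If $H$ is finite, it is the composite $H\to L=Z_L\subseteq Z$.

In general, choose a normal subgroup $N\subseteq H$ with a shorter series and with $H/N$ elementary. By induction, $\chi(N)=Z_{L'}$ for some $L'$. Replacing $Z$ by the normaliser of $L'$ in the finite case, we may assume that $L'$ is normal. The first paragraph applies to $\bar\chi:H/N\to Z/Z_{L'}$. The kernel of $\chi$ is an extension of $\ker\bar\chi$ by $\ker(\chi|_N)$, and the image of $\chi$ is the preimage of the image of $\bar\chi$.
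\end{proof}

\subsection{Maps out of finitely many components}

A polynomial sheaf need not be rigid. For instance, not every function $\ZZ\to\ZZ$ comes from a map $\GG\to\GG$. We now show that an infinite set of components is the only obstruction.

\begin{prop}\label{prop:components}
Let $T$ be polynomial.
\begin{enumerate}
\item For every point $t$ and every $k\ge1$, the sheaf $\pi_k(T,t)$ is layered.
\item If the values of $s\in T(V)$ lie in finitely many components of $|T|$, then $s$ is homotopic to a constant section on each piece of some decomposition of $V$.
\end{enumerate}
\end{prop}
\begin{proof}
Both statements hold for $T=1$. They pass to the limit of a tower, because $\pi_0$ and each $\pi_k$ stabilise. So assume them for $T$, and let $S\to T$ be a pullback of a basic map.

Let $F$ be the fibre over a point $t$, and suppose that $F$ has a point. There are two possibilities. Either $F$ is connected with elementary homotopy sheaves, or $F$ is a finite set or some $\GG M$. In the second case, $H=\pi_1(T,t)$ acts on $F$ through a finite group $G$ or through the affine group $\GG M\rtimes G$, respectively. We first analyse this action.

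Let $H'$ be the kernel of $H\to G$. By Lemma~\ref{lem:kernel}, $H'$ is layered and $H/H'$ is a finite constant group. If $F$ is finite, $H'$ acts trivially. If $F=\GG M$, the same lemma shows that $H'$ acts through a surjection onto a group of translations $\GG L$, with layered kernel. Thus $F/H'$ is a finite set or $\GG(M/L)$. The stabiliser in $H$ of a point $z$ of $F$ is an extension of the stabiliser in $H/H'$ of its image in $F/H'$ by the stabiliser of $z$ in $H'$. The former is a finite constant group, because distinct points of $F/H'$ differ over every nonempty $V$. The latter is layered. So the stabiliser of $z$ in $H$ is layered.

For (1), use the exact sequence
\[ \pi_{k+1}T\to\pi_kF\to\pi_kS\to\pi_kT\to\pi_{k-1}F. \]
The cokernel of the first map is elementary by Lemma~\ref{lem:kernel}. The image of $\pi_kS$ in $\pi_kT$ is layered, by that lemma if $k\ge2$, and by the analysis of stabilisers if $k=1$. Hence $\pi_kS$ is layered.

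For (2), let $s\in S(V)$. Using (2) for $T$, we may assume that $V$ is nonempty and that $s$ is a section of the fibre $F$ over a point $t$. If $F$ is connected, we are done. Otherwise, the values of $s$ lie in finitely many $|H|$-orbits of $|F|$. Since $H/H'$ is finite, the image of $s$ in $F/H'$ has finitely many values. By Lemma~\ref{lem:GM}, this image is constant after a further decomposition. Then $s$ lies in the $H'(V)$-orbit of a constant section, and so is homotopic to it in $S(V)$.
\end{proof}

\begin{cor}\label{cor:rigid}
Let $T$ be polynomial. The image $T_t$ of every point $t:1\to T$ is rigid. If $|T|$ has finitely many components, then $T$ is rigid.
\end{cor}
\begin{proof}
The sheaf $T_t$ is pointed and connected, with layered homotopy sheaves. Each of its Postnikov stages is therefore a finite iterated extension of sheaves $BG$ and $B^n\GG M$ with $n\ge1$. Lemma~\ref{lem:rigid} shows that $T_t$ is rigid.

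If $|T|$ has finitely many components, choose one point $t$ in each. The sheaves $T_t$ cover $T$ by Proposition~\ref{prop:components}(2). Their pairwise intersections have no points, and so are initial. Thus $T$ is their coproduct, and is rigid.
\end{proof}

\begin{thm}\label{thm:ff}
\leavevmode
\begin{enumerate}
\item Let $S$ and $T$ be polynomial, and suppose that $|S|$ has finitely many components. Then $\Map(S,T)\to\Map(|S|,|T|)$ is an equivalence. If $|S|$ is equivalent to a finite complex, then $T^S$ is polynomial.
\item Every tame space is the space of points of a polynomial sheaf.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), $S$ is rigid and $T$ is local, so \eqref{eq:rigid} applies. If $|S|$ is a finite complex, then $T^{\flat S}$ is a finite limit of copies of $T$.

For (2), first let $Y$ be connected and tame. Choose a nilpotent normal subgroup $N$ of finite index in $\pi_1Y$, and filter it by its lower central series. For $k\ge2$, choose a normal subgroup $N_k$ of finite index acting nilpotently on $\pi_kY$. Filter $\pi_kY$ by powers of the augmentation ideal of $N_k$. These finite filtrations are $\pi_1Y$-invariant. They refine the Postnikov tower of $Y$ to a sequence $Y_j$ starting at $B(\pi_1Y/N)$. Each later step has fibre $K(M,k)$, where $k\ge1$, $M$ is finitely generated abelian, and the monodromy on $M$ factors through a finite group $G$. Such a fibration is the pullback of the zero section along a $k$-invariant $Y_j\to|K_G(M,k+1)|$.

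The first stage is realised by (B1). Suppose that $Y_j\simeq|T_j|$ with $T_j$ polynomial. By Corollary~\ref{cor:rigid} and \eqref{eq:rigid}, the $k$-invariant comes from a map $T_j\to K_G(M,k+1)$. Let $T_{j+1}$ be the pullback of (B3) along it. Taking points preserves limits, so $|\lim_jT_j|\simeq Y$. For a general tame $Y$, start from the finite set $\pi_0Y$ and treat the components together, using coproducts of basic maps.
\end{proof}

\section{Compiling Brunerie numbers to circuits}\label{sec:compile}

\subsection{Interpretation of a library}

We now lift the simplicial interpretation of a library to $\cE$. To keep the two interpretations strictly compatible, we use gluing. The result is a form of the Kripke logical relations of Jung and Tiuryn \cite{JT}.

Present $\cE$ by the local injective model structure on simplicial presheaves. Its fibrant objects model $\Sigma$-types, $\Pi$-types and path types \cite{Shu19}. Taking points has a right Quillen adjoint $R$, given by $RY(V)=Y^V$. This functor preserves limits and fibrations, as well as equivalences and trivial cofibrations between Kan complexes.

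The gluing theorem \cite[Sections 12--13]{Shu15} (see also \cite{KHS}) therefore gives a model of these type formers with the following description. A context is a Kan complex $Y$ together with a fibration $T\to RY$. A type over it is a Kan fibration $Y'\to Y$ together with a fibration $T'\to T\times_{RY}RY'$. Forgetting the sheaves is a strict morphism to the simplicial model.

Call a context of the glued model \emph{good} if $T$ is polynomial and $|T|\to Y$ is an equivalence.

\begin{prop}\label{prop:interpret}
The simplicial interpretation of a library lifts to the glued model, in such a way that every context $\Gamma$ over the library is sent to a good context $\Gamma^\sharp\to R\sem\Gamma$.
\end{prop}
\begin{proof}
We first check that the type formers preserve goodness. By Proposition~\ref{prop:closure}, good contexts are closed under finite homotopy limits. This covers substitution, the unit type, $\Sigma$-types and path types.

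Let $K$ be a good closed compact type and let $T\to RY$ be good. In the glued model, their exponential has Kan complex $Y^{\sem K}$ and sheaf
\[ T^{K^\sharp}\times_{(RY)^{K^\sharp}}R\bigl(Y^{\sem K}\bigr). \]
Since taking points preserves products, $(RY)^{K^\sharp}=R(Y^{|K^\sharp|})$. The displayed sheaf is therefore equivalent to $T^{K^\sharp}$, and Theorem~\ref{thm:ff}(1) shows that the exponential is good. The context $\Gamma.\Pi_KP$ is a pullback of $(\Gamma.K.P)^K\to(\Gamma\times K)^K$ along a map from $\Gamma$, so it is good as well.

Next we interpret the constants in order. For (L1), Theorem~\ref{thm:ff}(2) gives a polynomial $T$ with an equivalence $|T|\to\sem{\Gamma.A}$. By part (1) of that theorem, the projection to $\sem\Gamma$ lifts to $T\to\Gamma^\sharp$. We obtain a map
\[ T\to\Gamma^\sharp\times_{R\sem\Gamma}R\sem{\Gamma.A}, \]
and replace it by a fibration.

For a term constant $\Gamma\vdash a:A$, consider the fibration
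\[ (\Gamma.A)^\sharp\to\Gamma^\sharp\times_{R\sem\Gamma}R\sem{\Gamma.A}. \]
It induces a Kan fibration $p$ between the spaces of sections over $\Gamma^\sharp$. By adjunction, the target of $p$ is the space of lifts of $|\Gamma^\sharp|\to\sem\Gamma$ to $\sem{\Gamma.A}$. The term $a$ gives a vertex of this space, and we must lift that vertex. It suffices to show that $p$ is an equivalence.

For (L2), this follows from Theorem~\ref{thm:ff}(1), because a space of sections is a fibre of a map between mapping spaces out of $\Gamma^\sharp$.

For (L3), we show that the map $r$ is an equivalence on the sheaf side as well as on the simplicial side. The source and target of $p$ are then contractible. In the case of function extensionality, this holds because dependent products preserve homotopy limits. In the case of a pushout $K$ of compact types $K_1\leftarrow K_0\to K_2$, all four sheaves are rigid. Applying $\flat$ to their square gives a pushout, since the constant sheaf functor preserves colimits. By \eqref{eq:rigid},
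\[ Z^{K^\sharp}\simeq Z^{K_1^\sharp}\times_{Z^{K_0^\sharp}}Z^{K_2^\sharp} \]
for every local $Z$. Apply this to $(\Gamma.K.P)^\sharp$ and $(\Gamma.K)^\sharp$, and pull back to $\Gamma^\sharp$. The resulting equivalence is $r$.
\end{proof}

\subsection{The compiler}

\begin{thm}\label{thm:main}
Fix a language with a shape $\Omega^nX$, and a homomorphism $\psi:\pi_n(X)\to\ZZ/m\ZZ$ with $n\ge1$ and $m\ge0$. There is a polynomial-time algorithm with the following property. Given a program of $N$ lines whose last variable has shape $\Omega^nX$, it returns a circuit without inputs, of size $O(N)$, whose value represents the Brunerie number of the program. The divisors in the circuit belong to a fixed finite set.
\end{thm}
\begin{proof}
Fix an interpretation as in Proposition~\ref{prop:interpret}.

\emph{Codes.} To each flat context $\Delta$ we assign a set of codes $U_\Delta\in\cA$ and a strict map of simplicial presheaves $\rho_\Delta:U_\Delta\to\Delta^\sharp$. A code gives each variable of shape $S$ a vector in $\ZZ^{k_S}$, where $k_S$ depends only on $S$. The empty context has a single code.

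We proceed by induction on the list of shapes. Suppose that $U_{\Delta_S}$ and $\rho_{\Delta_S}$ are defined. Propositions~\ref{prop:closure} and~\ref{prop:chart} give a surjection
\[ W_S\to U_{\Delta_S}\times_{\Delta_S^\sharp}(\Delta_S.S)^\sharp. \]
The target is the strict pullback of a fibration, and by the Yoneda lemma we may take the map to be strict. Replacing $W_S$ by the graph of its map to $U_{\Delta_S}$, we may assume that $W_S\subseteq U_{\Delta_S}\times\ZZ^{k_S}$. For a flat context $\Delta'=(\Delta,y:S(\bar x))$, put
\[ U_{\Delta'}=\{(u,w)\mid u\in U_\Delta,\ (u_{\bar x},w)\in W_S\}, \]
where $u_{\bar x}$ lists the vectors of the variables $\bar x$. Define $\rho_{\Delta'}$ by $\rho_\Delta$ and the chosen surjection. The component of $\rho$ at $y$ depends only on the vectors of $y$ and $\bar x$. Hence $\rho$ commutes strictly with selecting a matching list of variables, which is also what makes the definition well formed.

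\emph{Templates.} Let $t$ be a template with context $\Delta,\Theta$. The map
\[ U_{\Delta,\Theta}\to U_\Delta\times_{\Delta^\sharp}(\Delta,\Theta)^\sharp \]
is a composite of pullbacks of the chosen surjections, so it is surjective. The interpretation of $t$ gives a section of its target over $U_\Delta$. Since surjectivity is objectwise, this section lifts, up to homotopy over $U_\Delta$, to a map
\[ c_t:U_\Delta\to U_{\Delta,\Theta} \]
in $\cA$. By Lemma~\ref{lem:qp}, $c_t$ is computed by a circuit. Fix one such circuit for each template.

\emph{Programs.} Let $\Delta_i$ be the flat context of the variables introduced in the first $i$ lines. Line $i+1$ determines a section $\sigma_i$ of $\sem{\Delta_{i+1}}\to\sem{\Delta_i}$. The program denotes the points $a_i\in\sem{\Delta_i}$ given by $a_{i+1}=\sigma_i(a_i)$.

Define $u_i\in U_{\Delta_i}$ as follows. If line $i+1$ is $\bar y:=t(\bar x)$, extend $u_i$ by the new vectors in $c_t(u_{\bar x})$. Let $b_i\in\sem{\Delta_i}$ be the image of $\rho(u_i)$. By the choice of $c_t$, the points $b_{i+1}$ and $\sigma_i(b_i)$ are joined by a path in the fibre over $b_i$. Since $\sigma_i$ sends paths to paths, induction shows that $b_i$ and $a_i$ lie in the same component. In particular, the vector that $u_N$ gives to the last variable represents the class of the program.

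\emph{Output.} Let $T$ be the image of the basepoint of $\Omega^{n-1}X^\sharp$. It is rigid by Corollary~\ref{cor:rigid}. The homomorphism $\psi$ defines a pointed map $|T|\to K(\ZZ/m\ZZ,1)$. By \eqref{eq:rigid}, this comes from a pointed map $T\to B\GG(\ZZ/m\ZZ)$. Loop it and precompose with $W_S\to S^\sharp$ for $S=\Omega^nX$. The result is a section of $\GG(\ZZ/m\ZZ)$ over $W_S$. It is represented by a quasi-polynomial which sends a vector to the image under $\psi$ of the class it represents.

The algorithm wires together one copy of the circuit for $c_t$ per line, followed by a circuit for this last quasi-polynomial.
\end{proof}

The circuit never tests membership in the sets $W_S$, whose definitions involve Diophantine equations. Membership is guaranteed by the typing of the program.

\section{The complexity of Brunerie numbers}\label{sec:complexity}

Consider circuits without inputs and without division gates. The problem $\Equ$ asks whether the value of such a circuit is zero, and $\Pos$ asks whether it is positive. The first problem lies in $\mathrm{coRP}$ \cite{Sch}, and is polynomial-time equivalent to identity testing for integer polynomials given by circuits \cite{ABKM}.

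\subsection{Upper bounds}

\begin{thm}\label{thm:upper}
Fix a language with a shape $\Omega^nX$, where $n\ge2$. For programs whose last variable has this shape, the following hold.
\begin{enumerate}
\item If $\pi_n(X)$ is finite, the class of the program is computable in polynomial time.
\item Deciding whether the class is zero reduces in polynomial time to $\Equ$.
\item For fixed $\psi:\pi_n(X)\to\ZZ$, the Brunerie number is computable modulo any given $q\ge1$ in time polynomial in $N$ and $\log q$. Deciding whether it is positive reduces in polynomial time to $\Pos$.
\end{enumerate}
\end{thm}
\begin{proof}
Take a circuit from Theorem~\ref{thm:main}, with gates numbered $1,\dots,g$ in order of evaluation. Let $e$ be the product of the possible divisors. If $d$ divides $e$, then $x$ modulo $ke$ determines $\lfloor x/d\rfloor$ modulo $k$. We can therefore compute gate $i$ modulo $qe^{g-i}$, using numbers of $O(g+\log q)$ bits. This gives the output modulo $q$.

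It also gives the remainder $r$ at each division gate, so we can replace $\lfloor x/d\rfloor$ by $(x-r)/d$. Now represent each value by a numerator and a positive denominator, without cancelling. This yields a circuit of size $O(g)$, without division gates, whose value has the same sign as the original one. We have proved (3).

The group $\pi_n(X)$ is finitely generated by Proposition~\ref{prop:components}(1). Write it as a sum of cyclic groups and apply Theorem~\ref{thm:main} to each projection. The torsion coordinates can be computed as above, which proves (1). For (2), check these coordinates, and then test whether the sum of the squares of the numerators of the free coordinates is zero.
\end{proof}

By (3), an integer Brunerie number which is known to have at most $k$ bits can be found deterministically in time polynomial in $N$ and $k$. This holds even when intermediate results have exponentially many bits.

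\subsection{Arithmetic in the circle}

For the lower bounds, we identify components of $\Omega\bS^1$ with integers by the winding number $w$.

\begin{prop}\label{prop:definable}
A function $\ZZ^k\to\ZZ$ is induced by a term
\[ p_1,\dots,p_k:\Omega\bS^1\ \vdash\ t:\Omega\bS^1 \]
over some library if and only if it is a quasi-polynomial.
\end{prop}
\begin{proof}
The sheaves $(\bS^1)^\sharp$ and $B\GG$ are polynomial, and both have the circle as their space of points. By Theorem~\ref{thm:ff}(1), they are equivalent. So $t$ is interpreted by a map $\GG^k\to\GG$, which is a quasi-polynomial by the Yoneda lemma.

For the converse we define the gates of a circuit. The generating loop, path composition and inversion give $1$, $+$ and $-$. By (L2), we may include subtraction on $\bS^1$ and paths $z-z=\base$. For $h:\bS^1\to\bS^1$, apply $z\mapsto hz-h\,\base$ to the generating loop and conjugate by such a path. This defines a loop $\deg h$ whose winding number is the degree of $h$. By (L3) for the booleans and for their suspension $\bS^1$, a loop $p$ defines a map $\mathsf{pow}(p):\bS^1\to\bS^1$ of degree $w(p)$. Multiplication is then $\deg(\mathsf{pow}(p)\circ\mathsf{pow}(p'))$.

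For division by $d$, include a pointed map $h:\bS^1\to\bS^1$ of degree $d$. The context $(z:\bS^1,\ q:hz=\base)$ has $d$ components. So (L2) admits the unique path $r(z,q):\base=z$ for which $\mathsf{ap}_h(r(z,q))\cdot q$ has winding number in $\{0,\dots,d-1\}$. Here we identify $h\,\base$ with $\base$ by the pointing. The loop $r(\base,p)^{-1}$ has winding number $\lfloor w(p)/d\rfloor$.
\end{proof}

\begin{thm}\label{thm:lower}
There is a language for which the following hold.
\begin{enumerate}
\item Deciding whether a program denotes zero in $\pi_4(\bS^3)$ is $\mathrm P$-complete.
\item Deciding whether a program denotes zero in $\pi_3(\bS^2)$ is polynomial-time equivalent to $\Equ$.
\item Deciding whether its Brunerie number under $\pi_3(\bS^2)\cong\ZZ$ is positive is polynomial-time equivalent to $\Pos$.
\end{enumerate}
\end{thm}
\begin{proof}
Take templates for $1,+,-,\times$ on $\Omega\bS^1$. A closed term $\alpha:\Omega^nX$ gives a pointed map $\bS^1\to\Omega^{n-1}X$, which is allowed by (L2). Looping it gives a template sending $p$ to $w(p)\alpha$. Include this for the positive generator of $\pi_3(\bS^2)$ and for its suspension, which is nonzero.

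Translating circuits gate by gate gives the lower bounds in (2) and (3). For (1), translate the Boolean gate NAND as $1-xy$, and use that the circuit value problem is $\mathrm P$-complete under logarithmic-space reductions \cite{Lad}. The upper bounds are Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Can the hypotheses be dropped?}

Each part of the next theorem makes one exception to the definition of a library and keeps all the other rules.

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $E$ be the family over $\bS^1$ with fibre $(\bS^1)^r$ and monodromy $A\in\mathrm{GL}_r(\ZZ)$. If all eigenvalues of $A$ are roots of unity, then $E$ is allowed by \textup{(L1)}. Otherwise, admitting $E$ gives a language in which programs of $O(N)$ lines have Brunerie numbers at least as large as a tower of $N$ twos. These have no circuits of size elementary in $N$.
\item Admitting the type $\bS^1\vee\bS^1$ gives a language whose zero problem for $\pi_4(\bS^3)$ cannot be decided in elementary time.
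\item Admitting function types with domain $(\Omega\bS^1)^3$ gives a language whose zero problem for $\pi_4(\bS^3)$ is $\mathrm{EXPTIME}$-hard.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The total space of $E$ is aspherical, with fundamental group $\ZZ^r\rtimes_A\ZZ$. If the eigenvalues are roots of unity, then a power of $A$ is unipotent, and this group is virtually nilpotent. Otherwise, by Kronecker's theorem, $A$ has spectral radius $\lambda>1$.

Include the equivalence between $E(\base)$ and $(\bS^1)^r$ by (L2). Transport along a loop of winding number $x$ gives a self-map of the torus with matrix $A^x$, and $\deg$ extracts its entries. For $x\ge0$, the sum $f(x)$ of their squares is at least $\lambda^{2x}$. For a suitable integer $c$, we thus have a template computing $f(cx)\ge2^x$. Apply it $N$ times. In contrast, a circuit of size $g$ has value at most $2^{2^g}$.

(2) Let $c:\bS^1\vee\bS^1\to\bS^1$ collapse the second circle, with paths $e(z):c(\mathsf{inr}\,z)=\base$. The fibre of $c$ is a line with a circle attached at each integer, so it is connected. Let $f:\ZZ\to\ZZ$ be any function definable in HoTT. Then (L2) admits a map $g$ from this fibre to $\bS^1$ with degree $f(k)$ on the $k$th circle. The term
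\[ p\ \mapsto\ \deg\bigl(\lambda z.\,g(\mathsf{inr}\,z,\ e(z)\cdot p)\bigr) \]
computes $f$. Take for $f$ the indicator of a primitive recursive set that is not decidable in elementary time. An integer $k$ is produced by $O(\log k)$ lines, and the result is sent to $\pi_4(\bS^3)$ as in Theorem~\ref{thm:lower}.

(3) We use a simulation in the style of Conway \cite{Con}. Encode a configuration of a Turing machine by three integers: its state and the two halves of its tape, written in some base $b$ with blank symbol $0$. Let halting configurations be fixed. A step distinguishes cases by residues and then applies affine maps and division by $b$. So it is a quasi-polynomial map, and Proposition~\ref{prop:definable} gives a term
\[ f_0:(\Omega\bS^1)^3\to(\Omega\bS^1)^3 \]
that computes it. The $N$ lines $f_{i+1}:=f_i\circ f_i$ define $2^N$ steps. The initial configuration takes linearly many lines, and the indicator of the accepting state can be taken periodic. Apply this to a machine for an $\mathrm{EXPTIME}$-complete problem.
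\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed language over tame types, with the restrictions of Section~\ref{sec:programs}, evaluating Brunerie numbers is no harder than evaluating arithmetic circuits, and for suitable languages it is exactly as hard. Within such a language, univalence, truncations and the inverse Hopf isomorphism affect only the constant in the size of the circuit. Theorem~\ref{thm:sharp} exhibits features that do make evaluation harder: exponentially growing monodromy, arbitrary maps out of an infinite cover, and shared functions on an infinite discrete domain. Libraries allow the constructions that make up $[i_2,i_2]$ and exclude these features.

Three problems remain. The first is to construct the circuits $c_t$ effectively and with useful bounds. Our proof obtains them from existence statements about spaces, and they contain real information: the circuit for the Whitehead product on $\bS^2$ already determines $\beta$. An implementation would compute them once for a small set of primitive templates and then reuse them.

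The second is to allow judgmental unfolding of definitions. Our programs pay one line for each conversion that they use, whereas a proof assistant may carry out very long conversions silently. The third is to make the higher inductive types part of the input, with only their dimension bounded. Solutions to the last two would extend Theorem~\ref{thm:main} towards developments as they are written in Cubical Agda.

\begin{thebibliography}{ABKM09}

\bibitem[ABKM09]{ABKM}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B. Miltersen.
On the complexity of numerical analysis.
\emph{SIAM J. Comput.} 38, 2009.

\bibitem[BH21]{BH}
T.~Bachmann and M.~Hoyois.
Norms in motivic homotopy theory.
\emph{Ast\'erisque} 425, 2021.

\bibitem[Bru16]{Bru}
G.~Brunerie.
\emph{On the homotopy groups of spheres in homotopy type theory}.
PhD thesis, Universit\'e Nice Sophia Antipolis, 2016. arXiv:1606.05916.

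\bibitem[\v{C}KM$^+$14]{CKMVW}
M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'inek and U.~Wagner.
Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension.
\emph{SIAM J. Comput.} 43, 2014. arXiv:1211.3093.

\bibitem[Con72]{Con}
J.~H. Conway.
Unpredictable iterations.
In \emph{Proceedings of the Number Theory Conference}, Boulder, 1972.

\bibitem[DDK77]{DDK}
E.~Dror, W.~G. Dwyer and D.~M. Kan.
An arithmetic square for virtually nilpotent spaces.
\emph{Illinois J. Math.} 21, 1977.

\bibitem[Eke02]{Eke}
T.~Ekedahl.
On minimal models in integral homotopy theory.
\emph{Homology Homotopy Appl.} 4, 2002.

\bibitem[FV20]{FV}
M.~Filakovsk\'y and L.~Vok\v{r}\'inek.
Are two given maps homotopic? An algorithmic viewpoint.
\emph{Found. Comput. Math.} 20, 2020. arXiv:1312.2337.

\bibitem[Hor24]{Hor}
G.~Horel.
Binomial rings and homotopy theory.
\emph{J. Reine Angew. Math.} 813, 2024.

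\bibitem[JH26]{JH}
\emph{The James--Hopf invariant in univalent foundations: or how Brunerie's number is $-2$, yet again}.
Preprint, 2026. arXiv:2612.07924.

\bibitem[JT93]{JT}
A.~Jung and J.~Tiuryn.
A new characterization of lambda definability.
In \emph{TLCA}, 1993.

\bibitem[KHS19]{KHS}
A.~Kaposi, S.~Huber and C.~Sattler.
Gluing for type theory.
In \emph{FSCD}, 2019.

\bibitem[KL21]{KL}
K.~Kapulkin and P.~L. Lumsdaine.
The simplicial model of Univalent Foundations (after Voevodsky).
\emph{J. Eur. Math. Soc.} 23, 2021.

\bibitem[Kov]{Kov}
A.~Kov\'acs.
\texttt{cctt}. Software, \texttt{github.com/AndrasKovacs/cctt}.

\bibitem[Lad75]{Lad}
R.~E. Ladner.
The circuit value problem is log space complete for P.
\emph{SIGACT News} 7, 1975.

\bibitem[LM23]{LM}
A.~Ljungstr\"om and A.~M\"ortberg.
Formalising and computing the fourth homotopy group of the $3$-sphere in Cubical Agda.
arXiv:2302.00151. Extended version of a paper in \emph{LICS}, 2023.

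\bibitem[Loh14]{Loh}
M.~Lohrey.
\emph{The Compressed Word Problem for Groups}.
Springer, 2014.

\bibitem[LS20]{LS}
P.~L. Lumsdaine and M.~Shulman.
Semantics of higher inductive types.
\emph{Math. Proc. Cambridge Philos. Soc.} 169, 2020.

\bibitem[Lur09]{Lur}
J.~Lurie.
\emph{Higher Topos Theory}.
Princeton University Press, 2009.

\bibitem[RSS20]{RSS}
E.~Rijke, M.~Shulman and B.~Spitters.
Modalities in homotopy type theory.
\emph{Log. Methods Comput. Sci.} 16, 2020.

\bibitem[Sch79]{Sch}
A.~Sch\"onhage.
On the power of random access machines.
In \emph{ICALP}, 1979.

\bibitem[Shu15]{Shu15}
M.~Shulman.
Univalence for inverse diagrams and homotopy canonicity.
\emph{Math. Structures Comput. Sci.} 25, 2015.

\bibitem[Shu19]{Shu19}
M.~Shulman.
All $(\infty,1)$-toposes have strict univalent universes.
Preprint, 2019. arXiv:1904.07004.

\bibitem[To\"e20]{Toe}
B.~To\"en.
Le probl\`eme de la sch\'ematisation de Grothendieck revisit\'e.
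\emph{\'Epijournal G\'eom. Alg\'ebrique} 4, 2020.

\bibitem[Uni13]{HoTT}
The Univalent Foundations Program.
\emph{Homotopy Type Theory: Univalent Foundations of Mathematics}.
Institute for Advanced Study, 2013.

\end{thebibliography}

\end{document}
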